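\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Limits of Variational H\"older Bounds:\\ The Best Local Upper Bound is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variational H\"older bound built from tree-structured pieces holds for a graphical model and for all its covers. We ask whether richer pivot functions, or any other inequalities, can reach the best bound with this property. They cannot, because the best bound is uncomputable. This holds for pairwise models with three states, for models with two independent cycles, and for Gaussian integrals with planar variables. With two states, one cycle or scalar variables, there is an explicit formula. We also treat a single interaction $H$ on $d$-regular graphs, where H\"older's inequality is known to be optimal if triangles are excluded. For every $d\ge25$, the best constant $c$ in $\hom(G,H)\le c^{|V(G)|}$ is an uncomputable function of $H$, and it is undecidable whether the H\"older bound remains valid. No finite list of graphs contains a maximizer for every $H$, which disproves a conjecture of Zhao.
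\end{abstract}

\section{Introduction}

Many inference problems reduce to a partition function: a sum or integral of a product of simple factors that is too large to evaluate. Sampling gives estimates of it, and variational Bayes gives lower bounds. A third group of methods gives upper bounds by splitting the product into tractable pieces. It includes the tree-reweighted (TRW) bound \citep{wjw}, weighted mini-buckets \citep{liu} and fractional covering bounds \citep{hazan}. \citet{bl} isolated the mechanism in their Variational H\"older (VH) bound, which applies H\"older's inequality and then optimizes over the exponents and over pivot functions exchanged between the pieces. They conjectured that TRW is one of its instances. This suggests a broader question. With enough pieces, rich enough pivots, and perhaps further inequalities, can one reach the best bound that local reasoning allows?

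Graph covers make the question precise. A bound derived from tree-like pieces cannot tell a graph from its covers. The best such bound is therefore limited by the largest partition function, per sheet, of a cover. Earlier work gives reasons for optimism. If the sum is replaced by a maximum, this quantity is the value of a linear program, and decomposition bounds attain it \citep{vk,rt}. If the best cover is replaced by the average cover, one obtains the Bethe approximation \citep{vontobel}. For binary pairwise models, a cover with two sheets is optimal \citep{ruozzi,rj}.

The same question has been studied in extremal combinatorics, for one symmetric interaction on $d$-regular graphs. Among bipartite graphs the maximizer is $K_{d,d}$ \citep{kahn,gt}, and this follows from H\"older's inequality \citep{lz}. \citet{sssz} extended the result to triangle-free graphs. For general graphs, \citet{galvin} conjectured that $K_{d,d}$ or $K_{d+1}$ is always optimal. \citet{sernau} disproved this, and \citet{zhao} conjectured that a finite list of graphs, depending only on $d$, still suffices.

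In this work, we show that the optimal bound is uncomputable in both settings. No effective family of inequalities converges to it, whatever running time is allowed. The source of undecidability is the theorem of \citet{bclv} and \citet{bcv} on tests of permutations, which we use as a black box. Our contribution is to simulate these tests by a single partition function of very restricted form. Earlier undecidability results for graph densities \citep{hn,csoka} concern freely chosen combinations of local statistics. Our disproof of Zhao's conjecture is elementary and does not use the black box.

\section{The optimal cover bound}

\paragraph{Notations}
A \emph{model} $M$ consists of a finite loopless multigraph $G=(V,E)$, a finite state set at each vertex, and positive factors $\psi_v$ and $\psi_e$. Vertex factors equal $1$ unless specified. The partition function is
\[
I^*(M):=\sum_x\prod_{v\in V}\psi_v(x_v)\prod_{e=uv\in E}\psi_e(x_u,x_v).
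\]
A \emph{$k$-cover} $\tilde M$ has vertex set $V\times\{1,\dots,k\}$. Each edge $e=uv$ is replaced by the edges $(u,i)(v,\pi_e(i))$, for a permutation $\pi_e$, and all factors are copied. The \emph{holonomy} of a closed walk in $G$ is the product of the permutations along it, inverted on edges traversed backwards. We write $\fix(\pi)$ for the fraction of points fixed by $\pi$, and $|G|$ for the number of vertices of $G$.

\paragraph{Upper bounds to the partition function}
The \emph{optimal cover bound} is
\[
\Phi(M):=\sup_{k\ge1}\ \max_{\tilde M\text{ a $k$-cover}}\ \frac1k\log I^*(\tilde M).
\]
A choice of pivots in the VH bound amounts to a factorization of the summand as $\prod_jg_j$. The bound is then $\bar I=\prod_j\|g_j\|_{\alpha_j}$, where $\alpha_j\ge1$ and $\sum_j1/\alpha_j=1$. We call it \emph{tree-structured} if $g_j=\prod_vg_{j,v}\prod_eg_{j,e}$, where $g_{j,e}=1$ outside a forest depending on $j$, and
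\[
\prod_jg_{j,v}=\psi_v,\qquad \prod_jg_{j,e}=\psi_e .
\]
These are the TRW bounds with weights $1/\alpha_j$. Their derivation from H\"older's inequality goes back to \citet{minka}. The following observation is standard.

\begin{proposition}
Every tree-structured VH bound satisfies $\log\bar I\ge\Phi(M)$.
\end{proposition}
\begin{proof}
The factorization lifts to any $k$-cover. A $k$-cover of a forest consists of $k$ disjoint copies of it, so the lift of $g_j$ has norm $\|g_j\|_{\alpha_j}^k$. H\"older's inequality gives $I^*(\tilde M)\le\bar I^k$.
\end{proof}

Thus $\Phi(M)$ is the target for every refinement of these bounds that remains valid on covers. It can be approached from below by listing covers. The question is whether it can be approached from above.

\section{Theoretical Limits}

\begin{theorem}\label{th:cover}
There is an algorithm that maps every Turing machine $T$ to a model $M$ with rational factors and two rationals $u<u'$ such that
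\[
\Phi(M)\le u\ \text{ if $T$ runs forever},\qquad \Phi(M)\ge u'\ \text{ if $T$ halts}.
\]
This holds under either of the following restrictions:
\begin{itemize}
\item[(a)] the graph is simple and every variable has three states;
\item[(b)] the graph has two vertices, joined by three edges.
\end{itemize}
\end{theorem}

The proof is in the appendix. In (a), the factors can be taken arbitrarily close to $1$, so the difficulty does not come from strong interactions.

\begin{corollary}
Consider any algorithm that, given a model $M$, prints a finite or infinite list of rationals, each at least $\Phi(M)$. For some three-state model, the infimum of the list is strictly larger than $\Phi(M)$.
\end{corollary}
\begin{proof}
Otherwise a number below $u'$ is eventually printed exactly when $T$ runs forever. Running $T$ in parallel would decide the halting problem.
\end{proof}

The corollary applies to any effective hierarchy of pivots, entropy inequalities or semidefinite relaxations whose bounds hold on all covers.

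\section{H\"older's Bound on Regular Graphs}

Suppose now that every edge carries the same symmetric $0$--$1$ factor, the adjacency matrix of a graph $H$. The partition function is the number $\hom(G,H)$ of homomorphisms from $G$ to $H$. All connected $d$-regular graphs have the same universal cover, so the quantity of interest is
\[
\Phi_d(H):=\sup_G\frac1{|G|}\log\hom(G,H),
\]
where $G$ ranges over simple $d$-regular graphs. For bipartite $d$-regular $G$ and every $H$, the H\"older bound is \citep{gt,lz}
\begin{equation}\label{eq:gt}
\hom(G,H)\le\hom(K_{d,d},H)^{|G|/(2d)} .
\end{equation}
Whenever it holds for all $d$-regular $G$, it is optimal, since $K_{d,d}$ attains it.

\begin{theorem}\label{th:reg}
Fix $d\ge25$.
\begin{itemize}
\item[(i)] There is an algorithm that maps every Turing machine $T$ to a simple graph $H$ and an integer $c\ge1$ such that $\Phi_d(H)\le\log c$ if $T$ runs forever, and $\Phi_d(H)\ge\log(2c)$ if $T$ halts.
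\item[(ii)] It is undecidable, given $H$, whether \eqref{eq:gt} holds for all $d$-regular graphs $G$.
\item[(iii)] For every $n_0$ there is a simple graph $H$ such that no $d$-regular graph with at most $n_0$ vertices attains $\Phi_d(H)$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (iii) are proved in the appendix. For (ii), take $(H,c)$ from (i). If $\hom(K_{d,d},H)>c^{2d}$, then $T$ halts. Otherwise let $H'$ be the disjoint union of $H$ and $K_{c,c}$, so that
\[
2c^{2d}\le\hom(K_{d,d},H')\le3c^{2d}.
\]
If $T$ halts, then $\Phi_d(H')\ge\log(2c)$, and \eqref{eq:gt} fails for $H'$. If $T$ runs forever, every connected non-bipartite $G$ has $\hom(G,H')=\hom(G,H)\le c^{|G|}$. Bipartite graphs always satisfy \eqref{eq:gt}, and both sides are multiplicative over components. So \eqref{eq:gt} holds for $H'$ and all $G$ exactly when $T$ runs forever.
\end{proof}

Part (iii) disproves the finite-list conjecture of \citet{zhao} for every $d\ge25$.

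Theorem~\ref{th:reg} does not follow directly from Theorem~\ref{th:cover}. A regular graph is free to use only the most profitable type of edge, and without triangles $K_{d,d}$ always wins. We therefore add a reward for triangles that makes near-cliques optimal. Each near-clique has three pairs of twin vertices with a spare edge. The Cauchy--Schwarz inequality shows that it is best to route the two edges of a pair together, and the near-cliques then behave like the vertices of a cover in Theorem~\ref{th:cover}(b).

\section{Application: Gaussian Integration}

\subsection{Problem Definition}
The main example of \citet{bl} is
\begin{equation}\label{eq:scalar}
I^*=\int_{\mathbb R^n}\prod_{i=1}^nf_i(t_i)\,e^{-\frac12t^TAt+b^Tt}\,dt ,
\end{equation}
which includes truncated Gaussians. It is a pairwise model whose edges are the nonzero off-diagonal entries of $A$. Covers and $\Phi$ are defined as before, with integrals in place of sums. We also consider the untruncated model with planar variables,
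\begin{equation}\label{eq:planar}
I^*=\int_{\mathbb C^n}e^{-z^*Az}\,dz=\frac{\pi^n}{\det A},\qquad A\text{ Hermitian positive definite}.
\end{equation}

\subsection{Planar variables}
\begin{theorem}\label{th:gauss}
The conclusion of Theorem~\ref{th:cover} holds for the models \eqref{eq:planar} in which $A$ has entries in $\mathbb Q(\mathrm i)$ and eigenvalues in $[1/2,3/2]$.
\end{theorem}
The proof is in the appendix. Each individual integral here is a well-conditioned determinant, so the whole difficulty lies in bounding all covers at once.

\section{Comparison with the Computable Cases}

The restrictions in Theorems~\ref{th:cover} and~\ref{th:gauss} cannot be tightened further, as the following three cases show.

\subsection{Two states}
Call a binary edge \emph{attractive} if $\psi_e(0,0)\psi_e(1,1)\ge\psi_e(0,1)\psi_e(1,0)$. Let $M^\pm$ be the $2$-cover in which attractive edges stay within the sheets and the other edges cross. The next result is essentially due to \citet{ruozzi} and \citet{rj}.

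\begin{proposition}\label{prop:two}
For binary models, $\Phi(M)=\frac12\log I^*(M^\pm)$.
\end{proposition}
\begin{proof}
In a $2$-cover, fix the unordered pair of states above each vertex. The remaining sum is an Ising partition function with no field. Crossing an edge only changes the sign of its coupling $J_e$, and in $M^\pm$ all $J_e\ge0$. Expanding $\prod_e(\cosh J_e+\xi_u\xi_v\sinh J_e)$ shows that this choice of signs is best. Hence $I^*(M)^2\le I^*(M^\pm)$.

\citet{ruozzi} proved that if all edges are attractive, the partition function of a $k$-cover is at most the $k$th power of the original. The model $M^\pm$ becomes attractive when the states are swapped on its second sheet. For a $k$-cover $\tilde M$, the model $\tilde M^\pm$ is a $k$-cover of $M^\pm$. Therefore $I^*(\tilde M)^2\le I^*(\tilde M^\pm)\le I^*(M^\pm)^k$.
\end{proof}

\subsection{Scalar Gaussian variables}
The same formula holds for \eqref{eq:scalar} with piecewise continuous $f_i\ge0$, where the edges with $A_{ij}>0$ cross and the value may be $+\infty$. To see this, restrict each $t_i$ to a finite grid and encode it by its threshold bits. The result is a binary pairwise model, and the constraints that order the bits are limits of attractive factors. So $I^*(\tilde M)^2\le I^*(M^\pm)^k$ holds for Riemann sums. It passes to integrals over boxes, and then to the whole space.

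\subsection{One cycle}
If $G$ is connected with one cycle, its connected $k$-cover has partition function $\tr P^k$, for a positive $q\times q$ transfer matrix $P$. Let $\lambda$ be the spectral radius of $P$. Then $k^{-1}\log\tr P^k$ tends to $\log\lambda$ and is at most $\log\lambda+k^{-1}\log q$. Hence $\Phi(M)=\sup_kk^{-1}\log\tr P^k$ can be computed to any accuracy.

\section{Discussion}

H\"older's inequality gives the optimal bound for a single interaction on triangle-free regular graphs. Once triangles are allowed, no effective collection of inequalities gives the optimal bound for every interaction. The same is true for covers of three-state models. Exact results therefore have to rely on special structure in the factors, as Proposition~\ref{prop:two} does.

Our results concern bounds that hold uniformly over a class of graphs. They do not restrict methods that use the global structure of one graph, such as the determinant in the Gaussian VH bound or the relaxations of \citet{risteski} and \citet{bach}. The models we construct are also very large, and they say little about the gap on typical instances.

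We leave two questions open. We do not know the smallest degree for which Theorem~\ref{th:reg} holds. We also do not know whether $\Phi$ becomes computable when the girth of the covers is required to tend to infinity, since all our constructions use cycles of bounded length.

\section*{Appendix}

\subsection*{Pre-requisites}

All constants below, including those in $O(\cdot)$, are computable from the indicated data. If each log-factor of a model changes by at most $\eta$, then $k^{-1}\log I^*(\tilde M)$ changes by at most $(|V|+|E|)\eta$ for every cover. We can therefore work with computable factors and thresholds and round them to rationals at the end.

A \emph{word} is a product of generators from a finite set and their inverses. A \emph{subgroup test} consists of finitely many finite sets of words $K_i$, rational probabilities $\mu_i$ summing to one, and families $\mathcal R_i$ of subsets of $K_i$. Substitute permutations of a finite set $X$ for the generators. Draw $i$ from $\mu$ and $x$ uniformly from $X$, and reject if $\{w\in K_i:w(x)=x\}\in\mathcal R_i$. The \emph{sofic value} of the test is the supremum of the acceptance probability over all $X$ and all substitutions.

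\begin{theorem}[\citealp{bclv,bcv}]\label{th:bclv}
There is an algorithm that maps every Turing machine $T$ to a subgroup test and a rational $\lambda>0$ such that the sofic value is $1$ if $T$ halts, and at most $1-\lambda$ otherwise.
\end{theorem}

A \emph{word functional} is a finite sum $L=\sum_jc_j\fix(w_j)$ with rational $c_j$. Its supremum over all substitutions is $\val(L)$. It is \emph{normalized} if the words are nonempty and cyclically reduced and $\sum_j|c_j|\le1/2$.

\begin{lemma}\label{lem:word}
There is an algorithm that maps $T$ to a normalized word functional $L$ in two generators and rationals $\ell<\ell'$ such that $\val(L)\le\ell$ if $T$ runs forever, and $\val(L)\ge\ell'$ if $T$ halts.
\end{lemma}

\begin{proof}
Take the test of Theorem~\ref{th:bclv} and let $K=\bigcup_iK_i$. For each $w\in K$ add two generators $y_w,z_w$. The quantity
\[
D(g,h):=1-\fix(g)-\fix(h)+2\fix(gh)
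\]
is at least the fraction of points fixed by both or by neither of $g,h$. Put
\[
F:=\sum_{w\in K}\bigl(D(w,y_w)+D(y_w,z_w)\bigr)+\sum_i\mu_i\sum_{S\in\mathcal R_i}\fix\Bigl(\prod_{w\in S}z_w\prod_{w\in K_i\setminus S}y_w\Bigr),
\]
with the products taken in any fixed order. Outside a set of points of density at most the first sum, $z_w$ fixes $x$ exactly when $w$ does, and $y_w$ fixes $x$ exactly when $w$ does not. If such a point has pattern $S$ on $K_i$, the corresponding product fixes it. Hence $F$ is at least the rejection probability.

Conversely, extend a substitution on $X$ to $X\times\{0,1\}^{2|K|}$, with one bit for each new generator. The old generators act on $X$. Let $y_w$ flip its bit when $w(x)=x$, and let $z_w$ flip its bit when $w(x)\ne x$. All the terms $D$ vanish, and a product in $F$ fixes a point exactly when all its factors do. So $F$ equals the rejection probability. It follows that $\val(1-F)$ is the sofic value, where the constant $1$ is $\fix$ of the empty word.

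We pass from $r$ generators to two by the method of \citet{nn}. Let $p=2^{2r+2}$, and define words in $a,b$ by
\[
b_j=a^{-2^j}b\,a^{2^j}\quad(1\le j\le2r),\qquad v_i=\prod_{m=0}^{p-1}a^m[b_{2i-1},b_{2i}]a^{-m}\quad(1\le i\le r).
\]
Substituting $v_i$ for the $i$th generator cannot increase the value. To see that it does not decrease, take permutations $\sigma_1,\dots,\sigma_r$ of $X$. After replacing $X$ by two copies, they are even, so each is a commutator $\sigma_i=[g_{2i-1},g_{2i}]$ of permutations \citep{ore}. On $X\times\mathbb Z_p$, let $a$ add one to the second coordinate. Let $b$ act as $g_j$ on the fiber over $2^j$ and trivially on the other fibers.

Then $b_j$ acts as $g_j$ over $0$, and it is supported over the points $2^l-2^j$. The nonzero differences of this form are distinct modulo $p$. Hence $[b_{2i-1},b_{2i}]$ acts as $\sigma_i$ over $0$ and trivially elsewhere, and $v_i$ acts as $\sigma_i$ on every fiber. All fixed-point fractions are preserved.

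Finally, reduce the words cyclically, remove the constant term and rescale.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $G$ be a simple graph of maximum degree at most $\Delta$, and let the $x_v$ be independent and uniform on a finite set. Suppose that $|h_{uv}(x_u,x_v)|\le1$ and that $h_{uv}$ has mean zero in each argument when the other is fixed. For $0\le\eps\le\eps_0(\Delta)$,
\[
\log\E\prod_e(1+\eps h_e)=\eps^3\sum_{\text{triangles }uvw}\E[h_{uv}h_{vw}h_{wu}]+O_\Delta(\eps^4|G|).
\]
\end{lemma}

\begin{proof}
Insert the edges one at a time. Inserting $e=uv$ multiplies the expectation by $1+\eps\langle h_e\rangle$, where $\langle\cdot\rangle$ is the Gibbs average for the edges already present. Let $U$ consist of $u$, $v$ and their neighbors. Given the states outside $U$, the Gibbs average of $h_e$ is
\[
\frac{\E_U\bigl[h_e\prod_f(1+\eps h_f)\bigr]}{\E_U\bigl[\prod_f(1+\eps h_f)\bigr]},
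\]
where $f$ ranges over the at most $2\Delta^2$ present edges that meet $U$. The denominator is $1+O_\Delta(\eps)$. In the expanded numerator, a term vanishes if some vertex of $U$ lies in exactly one of its edges. The only surviving terms of order at most $\eps^2$ are therefore the triangles through $e$. Thus
\[
\log(1+\eps\langle h_e\rangle)=\eps^3\sum_w\E[h_{uv}h_{vw}h_{wu}]+O_\Delta(\eps^4),
\]
summed over the triangles completed by $e$. Sum over $e$.
\end{proof}

Let $Q$ be $K_{d+1}$ with three disjoint edges removed. For a graph $C$, let $s(C)$ be its number of triangles minus three times its number of edges, and put $\bar s=s(Q)/(d+1)$. The next proof removes closed neighborhoods one at a time, as in \citet{chase}.

\begin{lemma}\label{lem:block}
Let $d\ge25$. Let $C$ be a connected simple graph of maximum degree at most $d$ that has a proper coloring with $d-2$ colors. If $C$ is not isomorphic to $Q$, then
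\[
s(C)\le\Bigl(\bar s-\frac1{6(d+1)}\Bigr)|C| .
\]
\end{lemma}

\begin{proof}
Put $m=d(d-10)/6$. Then $s(K_{d+1})=(d+1)m$ and $s(Q)=(d+1)m-3(d-4)$, so $\bar s=m-3+15/(d+1)$.

Call a vertex \emph{dense} if it has degree $d$ and at most $8$ pairs of its neighbors are non-adjacent. The score $s$ is the sum of the shares $t_v/3-3\deg(v)/2$, where $t_v$ counts the triangles at $v$. A non-dense vertex of degree $d$ has share at most $m-3$. A vertex of degree $r<d$ has share at most
\[
\frac{r(r-10)}6\le\frac{(d-1)(d-11)}6\le m-3.
\]
So every non-dense vertex has share at most $\bar s-15/(d+1)$.

Now let $S$ be the closed neighborhood of a dense vertex. It has $d+1$ vertices and $j\le8$ missing edges. The coloring forces $j\ge3$, and if $j=3$ the missing edges are disjoint. Let $r$ be the number of edges leaving $S$. The degree bound gives $r\le2j$. Let $P\le\binom j2$ count the pairs of missing edges that share a vertex. There are at most $\binom{d+1}3-j(d-1)+P$ triangles inside $S$. Every other triangle meeting $S$ is determined by two edges leaving $S$. Deleting $S$ therefore lowers the score by at most
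\begin{equation}\label{eq:drop}
s(Q)-(j-3)(d-4)+P+\frac{r(r-7)}2 .
\end{equation}

If $j=3$ and $r=0$, then $S$ is a component isomorphic to $Q$, and we call the deletion \emph{neutral}. In every other case \eqref{eq:drop} is at most $s(Q)-3$. For $j=3$ this holds because $P=0$ and $1\le r\le6$. For $j=4,\dots,8$, the sum $P+r(r-7)/2$ is at most $10,25,45,70,100$ respectively, while $(j-3)(d-4)$ is at least $21,42,63,84,105$.

Delete such sets until no dense vertex remains. Since $C$ is connected and is not $Q$, each neutral set is joined by an edge of $C$ to a set deleted earlier. That earlier deletion was not neutral, and it had at most $16$ outgoing edges. So at least $1/17$ of the deletions are not neutral. The deleted vertices contribute on average at most $\bar s-3/(17(d+1))$, and the remaining ones at most $\bar s-15/(d+1)$.
\end{proof}

For a symmetric nonnegative matrix $W$ indexed by a finite set $\Omega$, write
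\[
Z_W(G):=\sum_{\omega\in\Omega^{V(G)}}\prod_{uv\in E(G)}W(\omega_u,\omega_v).
\]

\begin{lemma}\label{lem:unweight}
Given $d$ and a nonzero $W$ with rational entries in $[0,1]$, one can compute a simple graph $H$ and an arbitrarily large integer $q$ such that every simple $d$-regular $G$ satisfies
\[
(q/4)^{|G|}Z_W(G)\le\hom(G,H)\le(4q)^{|G|}Z_W(G).
\]
\end{lemma}

\begin{proof}
Let $w$ be the smallest positive entry of $W$, and take $q\ge4d^2w^{-d-d^2}$. Create $q$ vertices of each type $\omega\in\Omega$. Join distinct vertices independently, with probability given by $W$ at their types. For large $q$, Chernoff's inequality and a union bound give the following property with positive probability. For any $j\le d$ distinct vertices, of types $\omega_1,\dots,\omega_j$, the number of common neighbors of any type $\omega$ is within a factor $2$ of $q\prod_iW(\omega,\omega_i)$. We find such an $H$ by exhaustive search.

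Order the vertices of $G$ and fix the types $\omega_v$ of their images. We may assume that all edge weights are positive, since otherwise there is no homomorphism with these types. Let $p_v\ge w^d$ be the product of the weights between $v$ and its earlier neighbors. Call $v$ \emph{repeated} if its image equals that of an earlier vertex at distance at most two.

If we choose the images in order and avoid repetitions, there are at least $qp_v/2-d^2\ge qp_v/4$ choices at $v$. This gives the lower bound.

For the upper bound, fix the set $R$ of repeated vertices. A vertex of $R$ has at most $d^2$ choices, and a neighbor of $R$ has at most $q$. Any other vertex has at most $2qp_v$ choices, because its earlier neighbors have distinct images. The count is at most
\[
(2q)^{|G|}\Bigl(\prod_vp_v\Bigr)\bigl(d^2w^{-d-d^2}/q\bigr)^{|R|}\le(2q)^{|G|}\prod_vp_v .
\]
Sum over the $2^{|G|}$ sets $R$ and over the types.
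\end{proof}

\subsection*{Proof of Theorems~\ref{th:cover} and~\ref{th:gauss}}

A \emph{theta model} has a left vertex and a right vertex, joined by edges $1,2,3$. A cover is given by three bijections $\pi_1,\pi_2,\pi_3$ from left to right. Put $a=\pi_3^{-1}\pi_1$ and $b=\pi_3^{-1}\pi_2$. Every pair of permutations arises in this way.

\begin{lemma}\label{lem:theta}
Let $L$ be a normalized word functional in $a,b$, and let $\eta>0$. One can compute a theta model whose factors are squares of positive rationals, a constant $C_0$, and an arbitrarily large $B>0$, such that every $k$-cover satisfies
\[
\Bigl|\frac1k\log I^*(\tilde M)-C_0-B\,L(a,b)\Bigr|\le\eta B .
\]
\end{lemma}

\begin{proof}
Take $0<\delta\le\min(1,\eta/2)$. Each word $w_j$ is the holonomy of a closed walk, of some length $m_j$. Give each of the $m_j$ positions of this walk a spin in $\{-1,1\}$, stored as a coordinate of the state of the vertex visited. For each step, multiply the factor of the traversed edge by $1+\tau\xi\xi'$, where $\xi,\xi'$ are the spins at the two ends of the step. Choose the couplings $\tau\in(-1,1)$ so that their product along the walk is $\delta c_j$.

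In a cover, the spins of $w_j$ form disjoint Ising cycles, one for each cycle of the permutation $w_j(a,b)$. A permutation cycle of length $r$ contributes $2^{m_jr}(1+(\delta c_j)^r)$. For $|y|\le1/2$ we have $|\log(1+y)-y|\le y^2$, and $|\log(1+y^r)|\le ry^2$ for $r\ge2$. Hence
\[
\Bigl|\frac1k\log I^*(\tilde M)-\sum_jm_j\log2-\delta L(a,b)\Bigr|\le\delta^2 .
\]
Round the factors to squares of rationals, at the cost of another $\delta^2$. Then replace each state by an $R$-tuple of states and each factor by the product over the coordinates. This multiplies $\log I^*$ by $R$ on every cover. Take $B=R\delta$.
\end{proof}

Theorem~\ref{th:cover}(b) follows from Lemmas~\ref{lem:word} and~\ref{lem:theta} with $\eta=(\ell'-\ell)/4$.

With three states, a vertex cannot store a spin for every word. We encode the words in the graph instead. Given angles $\theta_{uv}=-\theta_{vu}$ on a simple graph, let $\theta_f$ be their sum around a triangle $f$. For a cover, let $\pi_f$ be the holonomy of $f$, and put
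\[
\Theta:=\sum_f\cos(\theta_f)\fix(\pi_f).
\]

\begin{lemma}\label{lem:disc}
From a normalized word functional $L$ one can compute a simple graph, angles on its edges and a constant $C_0$ such that the supremum of $\Theta$ over all covers is $C_0+\val(L)$.
\end{lemma}

\begin{proof}
Start with one $4$-cycle for each generator, disjoint except for a common root. Call this graph the \emph{core}. The holonomies of its cycles are arbitrary permutations. The word $w_j$ traces a closed walk $(u_i)_{i\in\mathbb Z_m}$ in the core, with $m\ge4$. Since $w_j$ is cyclically reduced, $u_{i+2}\ne u_i$.

For each word, add new vertices $p_i$, $i\in\mathbb Z_m$, and $o$. Join $p_i$ to $u_i$, $u_{i+1}$, $p_{i+1}$ and $o$. The triangles
\[
p_iu_iu_{i+1},\qquad p_ip_{i+1}u_{i+1},\qquad op_ip_{i+1}
\]
are the $3m$ faces of a disc glued along the walk. The graph has no other triangles, because the core has none, $m\ge4$ and $u_{i+2}\ne u_i$.

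Orient the disc, mark one face $*$, and take a spanning tree of the dual graph rooted at $*$. Working from the leaves to the root, we can give each unmarked face any prescribed angle sum, or any prescribed holonomy, by choosing the label of the edge it shares with its parent. This changes only interior edges of the disc.

Put angle $0$ on the core. Give each unmarked face the angle sum $-\arccos(c_j)/(3m-1)$. The total over the disc is zero, so $\cos\theta_*=c_j$. The unmarked faces have $\cos\theta_f\ge\cos(\pi/11)\ge1/2$.

In any cover, the boundary holonomy $w_j$ is a product of conjugates of the face holonomies, one for each face. Omitting the factor of $f$ changes this product on a fraction $1-\fix(\pi_f)$ of the points. Therefore
\[
|\fix(\pi_*)-\fix(w_j)|\le\sum_{f\ne*}\bigl(1-\fix(\pi_f)\bigr).
\]
Since $|c_j|\le1/2\le\cos\theta_f$, the disc contributes at most $\sum_{f\ne*}\cos\theta_f+c_j\fix(w_j)$ to $\Theta$. Equality holds when all unmarked faces have trivial holonomy. This can be arranged in all discs at once, for any permutations on the core.
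\end{proof}

Take the graph of Lemma~\ref{lem:disc} for the functional of Lemma~\ref{lem:word}, and let $\Delta$ be its maximum degree. A $k$-cover is simple, has maximum degree $\Delta$, and has exactly $k\fix(\pi_f)$ triangles above each triangle $f$.

\begin{proof}[Proof of Theorem~\ref{th:cover}(a)]
Use the states $\mathbb Z_3$ and the factors $1+\eps h_{uv}$, where
\[
h_{uv}=\cos\Bigl(\frac{2\pi}3(x_u-x_v)+\theta_{uv}\Bigr).
\]
On a triangle $f$, the product of the three functions $h$ has mean $\frac14\cos\theta_f$. By Lemma~\ref{lem:exp}, uniformly over covers,
\[
\frac1k\log I^*(\tilde M)=|V|\log3+\frac{\eps^3}4\Theta+O_\Delta(\eps^4|V|).
\]
Choose $\eps$ so that the error is below $\eps^3(\ell'-\ell)/16$. The halting and non-halting cases are then separated by a computable interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Let $A=I-\eps R$, where $R_{uv}=e^{\mathrm i\theta_{uv}}$ on edges and $0$ elsewhere, and $\eps\le1/(4\Delta)$. In a $k$-cover, $\|\tilde R\|\le\Delta$, $\tr\tilde R=0$, $\tr\tilde R^2=2k|E|$ and $\tr\tilde R^3=6k\Theta$. The power series of $-\log\det(I-\eps\tilde R)$ gives
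\[
\frac1k\log I^*(\tilde M)=|V|\log\pi+\eps^2|E|+2\eps^3\Theta+O_\Delta(\eps^4|V|).
\]
Conclude as before. Rounding the edge entries by at most $\eta$ changes the left side by $O_\Delta(\eta|V|)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:reg}}

The next lemma simulates a theta model by one symmetric factor. As in \citet{sernau}, a coloring constraint excludes the clique, and one component of the model is amplified until it dominates the others. Let $\Phi_{\le n}(M)$ be defined like $\Phi(M)$, with $k\le n$.

\begin{lemma}\label{lem:reg}
Let $d\ge25$, and let $M$ be a theta model with factors $\psi_i=\phi_i^2$, where the $\phi_i$ are positive and rational. One can compute a symmetric nonnegative rational matrix $W$ and a constant $C_1$ such that every simple $d$-regular graph $G$ on $n$ vertices satisfies
\begin{equation}\label{eq:up}
\frac1n\log Z_W(G)\le C_1+\frac{\Phi_{\le n}(M)}{2(d+1)}+\log(2d),
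\end{equation}
and
\begin{equation}\label{eq:low}
\sup_G\frac1{|G|}\log Z_W(G)\ge C_1+\frac{\Phi(M)}{2(d+1)} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} For a graph $C$, put
\[
\zeta(C)=\sum_{\xi\in\{\pm1\}^{V(C)}}\ \prod_{uv\in E(C)}(1-3\eps^3)(1+\eps\xi_u\xi_v).
\]
For maximum degree at most $d$, Lemma~\ref{lem:exp} gives
\[
\log\zeta(C)=|C|\log2+\eps^3s(C)+O_d(\eps^4|C|).
\]
Fix a small rational $\eps>0$, depending only on $d$, and let $\gamma=(d+1)^{-1}\log\zeta(Q)$. By Lemma~\ref{lem:block}, there is $\delta>0$ such that
\begin{equation}\label{eq:loss}
\log\zeta(C)\le(\gamma-\delta)|C|
\end{equation}
for every graph $C\not\cong Q$ covered by that lemma.

Let $\mathcal X$ be the disjoint union of the left and right state sets of $M$, so each state has a \emph{side}. Extend $\phi_i$ symmetrically to $\mathcal X^2$, with value $0$ on pairs from the same side. Let $\Lambda\ge2$ bound $|\mathcal X|$, the nonzero values of the $\phi_i$ and their reciprocals.

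A state of $W$ is a triple $(i,x,\xi)$, with a color $i\in\{1,\dots,d-2\}$, a state $x\in\mathcal X$ and spins $\xi\in\{\pm1\}^N$. The integer $N$ is chosen below. Define
\[
W\bigl((i,x,\xi),(i',x',\xi')\bigr)=
\begin{cases}
\mathbb I_{\{x=x'\}}\prod_{l=1}^N(1-3\eps^3)(1+\eps\xi_l\xi'_l)&\text{if }i\ne i',\\
\phi_i(x,x')&\text{if }i=i'\le3,\\
0&\text{if }i=i'>3,
\end{cases}
\]
and $C_1=N\gamma$.

\emph{Lower bound.} Take a $k$-cover $\tilde M$ and replace each of its $2k$ vertices by a copy of $Q$. Give the three non-adjacent pairs of each copy the colors $1,2,3$. Give its other $d-5$ vertices the remaining colors. For each edge of type $i$ in $\tilde M$, join the two corresponding pairs of color $i$ by two disjoint edges. The resulting graph $G$ is simple and $d$-regular, with $2k(d+1)$ vertices. This coloring alone contributes $\zeta(Q)^{2kN}I^*(\tilde M)$ to $Z_W(G)$, which proves \eqref{eq:low}.

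\emph{Upper bound.} Fix a color and a side at every vertex of $G$. There are at most $(2d)^n$ choices, and we bound the contribution of one choice, assumed to be nonzero. It is the product of a sum over the spins and a sum over the states $x$.

The edges whose ends have different colors form a properly colored spanning subgraph. Call its components isomorphic to $Q$ \emph{blocks}, and let $\beta$ be the number of vertices outside blocks. By \eqref{eq:loss}, the spin sum is at most
\begin{equation}\label{eq:spin}
\exp(nC_1-N\delta\beta).
\end{equation}

In the state sum, $x$ is constant on each block, so each block has a side. A proper $(d-2)$-coloring of $Q$ gives one color to each non-adjacent pair, and these three colors differ. The six vertices in these pairs each have one more edge in $G$, which is monochromatic. As the contribution is nonzero, its color is in $\{1,2,3\}$ and it leads to the opposite side. So every block has exactly two outgoing edges of each of the colors $1,2,3$.

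Discard the $\beta$ other vertices and their edges. This costs a factor of at most $\Lambda^{(d+1)\beta}$ in the upper bound. The remaining edges of each color form a bipartite multigraph on the blocks, of maximum degree two. Split it into two matchings. Let $E_1$ contain one matching of each color, and let $E_2$ contain the others. Writing $\phi_e$ and $\psi_e$ for the factors given by the color of $e$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_x\prod_{e\in E_1\cup E_2}\phi_e\le\Bigl(\sum_x\prod_{e\in E_1}\psi_e\Bigr)^{1/2}\Bigl(\sum_x\prod_{e\in E_2}\psi_e\Bigr)^{1/2}.
\end{equation}

A block that lost no edge is covered by all six matchings. So each matching misses at most $d\beta$ blocks, and the numbers of left and right blocks differ by at most $d\beta$. Let $k\le n$ be the larger number. Then $k=n/(2(d+1))+O_d(\beta)$. Adding $O_d(\beta)$ vertices and edges completes each of $E_1$ and $E_2$ to a $k$-cover of $M$. If $k=0$, both sums equal $1$.

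An added vertex does not decrease the sum, and an added edge multiplies it by at least $\Lambda^{-2}$. Also $|\Phi_{\le n}(M)|\le8\log\Lambda$. By \eqref{eq:cs}, the logarithm of the state sum is therefore at most
\[
k\,\Phi_{\le n}(M)+O_d(\beta\log\Lambda)=\frac{n\,\Phi_{\le n}(M)}{2(d+1)}+O_d(\beta\log\Lambda).
\]
Choose $N$, depending only on $d$ and $\Lambda$, so that the term $N\delta\beta$ in \eqref{eq:spin} absorbs this error. This proves \eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}(i)]
Take $L,\ell,\ell'$ from Lemma~\ref{lem:word}. Apply Lemma~\ref{lem:theta} with $\eta=(\ell'-\ell)/4$, and then Lemma~\ref{lem:reg}. Rescale $W$ to have entries in $[0,1]$, which shifts $|G|^{-1}\log Z_W(G)$ by a constant, and apply Lemma~\ref{lem:unweight}. We obtain a simple graph $H$ and a computable constant $C_2$ with
\[
\Bigl|\Phi_d(H)-C_2-\frac{B\val(L)}{2(d+1)}\Bigr|\le\frac{\eta B}{2(d+1)}+\log(8d).
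\]
For $B$ large, there is a computable $U$ such that $\Phi_d(H)\le U$ if $T$ runs forever, and $\Phi_d(H)\ge U+3$ if $T$ halts. Taking $q$ large in Lemma~\ref{lem:unweight} ensures $U>0$. Choose an integer $c$ with $U<\log c<U+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}(iii)]
Let $p>n_0$ be prime and $L=\frac14\bigl(\fix(a^p)-\fix(a)\bigr)$. This is one quarter of the fraction of points on $p$-cycles of $a$. So $\val(L)=1/4$, while $L=0$ on every cover with $k\le n_0$. Repeat the previous construction with this $L$, with $\ell=0$ and $\ell'=1/4$. Then $\Phi_d(H)\ge U+3$. By \eqref{eq:up}, every $d$-regular $G$ with at most $n_0$ vertices has $|G|^{-1}\log\hom(G,H)\le U$. This argument does not use Theorem~\ref{th:bclv}.
\end{proof}

\end{document}
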